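# Ridge Regression Is the Hardest Model to Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of replacing the $p$ features of an $\ell_2$-regularized model by $m$ random combinations of them. Let $k$ be the Kullback–Leibler divergence of the model's posterior from its Gaussian prior. Whenever $2k/m$ is bounded away from one from below, sketching inflates the log-loss regret by at most the factor $-\log(1-2k/m)/(2k/m)=1+k/m+\cdots$, up to a lower-order additive term. The design is arbitrary, and the loss need not be convex or continuous. Ridge regression attains this factor, and no data-oblivious sketch has a better worst case. The result follows from a geometric theorem: among subsets of the sphere with a given exponentially small measure, caps asymptotically have the smallest random sections.

## 1 Introduction

When features greatly outnumber observations ($p\gg n$), it is natural to compress them before fitting a model. Lu, Dhillon, Foster and Ungar [1] did this for ridge regression with the Subsampled Randomized Hadamard Transform (SRHT). They judged the method by its *risk inflation*, the ratio of the risks after and before compression. They closed by suggesting that the approach should extend to other methods, such as logistic regression.

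Their analysis uses the closed form of the ridge estimator. A general model has no closed form. If its loss is not convex, its good parameters may lie in many thin, scattered pieces, and a random subspace could plausibly miss almost all of them.

In this paper we show that no model is harder to sketch than ridge regression. The relevant quantity is the *information gain* $k$, the divergence of the posterior from the prior. Regret is the sum of a goodness-of-fit term and $k$. At worst, sketching replaces $k$ in this sum by
$$\Psi_m(k)=-\frac m2\log\Big(1-\frac{2k}{m}\Big).$$
The bound does not involve $p$, $n$, the rank of the design or any smoothness parameter. With an SRHT as a first stage, the compressed features cost $O(np\log n)$ operations when $p$ is large enough.

### 1.1 Related Work

For squared loss, there are sketch sizes governed by the effective dimension [2], exact asymptotics [3], and sharp worst-case results for least squares [4]. Other guarantees use convexity together with structure in the design [5], or a random design [6]. Bayesian regression on compressed features was proposed in [7].

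Whether a random subspace meets a *convex* cone is well understood [8, 9]. Neural networks can be trained in random subspaces of small dimension [10]. The explanation in [11] uses the convex theory, which only guarantees that the subspace meets the convex hull of the good parameters.

The closest result is the sampling theorem of Klartag and Regev [12]. If $A\subset S^{p-1}$ has measure $e^{-k}$ with $k\lesssim p^{1/3}$, they show that a random subspace of dimension proportional to $p$ nearly preserves this measure. See [13, 14] for later developments. They remove one dimension at a time, and their bound on the failure probability in dimension $j$ is $Ce^{-cj/k}$. That bound can be iterated while $j\gtrsim k\log k$, with unspecified constants in the loss. We treat dimensions proportional to $k$ and find the exact exponent.

From [12] we borrow the removal of one dimension at a time and the use of hypercontractivity. Our one-step computation resembles the cavity method [15], and uses the Hermite expansion of hidden-direction distributions [16]. Tilting a measure to make it concentrated appears in [17], and choosing a maximizer to gain regularity appears in [18]. What we add is a tilted potential whose cost is paid once over all the steps, together with a sharp bound on its drift.

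## 2 Sketching a General Model

We first describe the full model. We then give the key property of random subspaces, and the algorithm.

Throughout, $\varepsilon,\delta\in(0,1/2)$. The letters $C,c$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. We always assume $m\ge C\log^8(m/\delta)$, and we write
$$\mathcal E(k)=\frac{k}{\sqrt m}\log^2\frac m\delta+\log^4\frac m\delta .$$
The function $\Psi_j(k)$ decreases in $j$. If $j\ge m$ and $2k\le(1-\varepsilon/2)m$, its derivative in $k$ lies in $[1,2/\varepsilon]$.

### 2.1 Models with a Ridge Penalty

Fix an $n\times p$ design $\mathbf X$ and responses $Y$. A *loss* is a Borel function $L:\mathbb R^p\to(-\infty,\infty]$ that is bounded below and finite on a set of positive measure. The main example is $L(\beta)=-\log p(Y\mid\mathbf X\beta)$.

Absorb the regularization constant into the scale of $\mathbf X$. The ridge penalty then corresponds to the prior $\gamma=N(0,\mathbf I_p)$. The evidence, posterior and information gain are
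$$Z=\int e^{-L}d\gamma,\qquad d\Pi=\frac{e^{-L}}{Z}\,d\gamma,\qquad k=\mathrm{KL}(\Pi\,\|\,\gamma).$$
For $L=\frac12\|Y-\mathbf X\beta\|^2$, the mean of $\Pi$ is the ridge estimator $\hat\beta$, and $2k\le\|\hat\beta\|^2+\log\det(\mathbf I+\mathbf X\mathbf X^\top)$.

### 2.2 Definition and Properties of the Sketch

Let $\sigma_j$ be the uniform probability measure on $S^{j-1}$, and $\sigma_H$ the one on the unit sphere of a subspace $H$.

Let $\mathbf G$ be a $p\times m$ standard Gaussian matrix. The sketched model uses the features $\mathbf X\mathbf G$ with coefficients $\theta\sim\sigma_m$, so that $\beta=\mathbf G\theta$. The constraint $\|\theta\|=1$ plays the role of the penalty: for each such $\theta$, the vector $\mathbf G\theta$ has law $\gamma$. The sketched evidence is
$$Z_G=\int e^{-L(\mathbf G\theta)}d\sigma_m(\theta).$$
Let $\tilde\beta=\mathbf G\theta$, where $\theta$ is drawn with density $e^{-L(\mathbf G\theta)}/Z_G$ (and is arbitrary if $Z_G=0$).

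The analysis rests on the following theorem, which is proved in the Supplementary Material.

**Theorem 1.** *Let $m\le p$ and $0\le2\kappa\le(1-\varepsilon)m$. Let $A\subset S^{p-1}$ be a Borel set with*
$$\sigma_p(A)\ge(1-2\kappa/p)^{p/2}.$$
*If $H$ is a uniformly random $m$-dimensional subspace, then with probability at least $1-\delta$,*
$$\sigma_H(A)\ge(1-2\kappa/m)^{m/2}\,e^{-C\mathcal E(\kappa)}.\tag{1}$$

For a cap, (1) is an equality up to the error term (Section 4.2).

### 2.3 The Algorithm

Suppose that $L(\beta)=\ell(\mathbf X\beta)$. Pad $\mathbf X$ with zeros so that $p$ is a power of two. An SRHT with $p_1$ rows is $\Theta=\sqrt{p/p_1}\,\mathbf{RHD}$. Here $\mathbf D$ is a diagonal matrix of random signs, $\mathbf H$ is the normalized Hadamard matrix, and $\mathbf R$ samples $p_1$ rows without replacement.

---

**Sketched posterior**

Input: $\mathbf X$, the loss $\ell$, the sketch size $m$, and $\delta$.

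- Set $p_1=\lceil mn(n+1)/\delta^2\rceil$ and compute $\mathbf X\Theta^\top$. If $p_1\ge p$, use $\Theta=\mathbf I$ and $p_1=p$.
- Compute $\tilde{\mathbf X}=\mathbf X\Theta^\top\mathbf G_1$, where $\mathbf G_1$ is a $p_1\times m$ standard Gaussian matrix.
- Draw $\theta\in S^{m-1}$ with density proportional to $e^{-\ell(\tilde{\mathbf X}\theta)}$, and output $\theta$.

---

**Lemma 1.** *The laws of $\tilde{\mathbf X}$ and $\mathbf X\mathbf G$ are within total variation distance $\delta$.*

*Proof.* Let the columns of $\mathbf V$ be an orthonormal basis of the row space of $\mathbf X$, and let $v_a$ be the rows of $\mathbf V$. Put $\mathbf E=\mathbf V^\top\Theta^\top\Theta\mathbf V-\mathbf I$.

Write $\Theta^\top\Theta=\mathbf{DSD}$. Then $S_{aa}=1$. For $a\ne b$, the entry $S_{ab}$ is the mean of $p_1$ draws from a balanced population of signs, so $\mathbb ES_{ab}^2\le1/p_1$. Averaging over $\mathbf D$,
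$$\mathbb E\|\mathbf E\|_F^2=\sum_{a\neq b}\mathbb ES_{ab}^2\big(\|v_a\|^2\|v_b\|^2+\langle v_a,v_b\rangle^2\big)\le\frac{n(n+1)}{p_1}.$$
Given $\Theta$, we are comparing $m$ samples from $N(0,\mathbf I+\mathbf E)$ with $m$ samples from $N(0,\mathbf I)$. Their distance is at most $\sqrt m\|\mathbf E\|_F$. This follows from Pinsker's inequality if $\|\mathbf E\|_F\le1/2$, and is trivial otherwise. Taking expectations finishes the proof. $\square$

It therefore suffices to analyze $\mathbf G$. Every conclusion about $Z_G$ or the fitted values transfers to the algorithm, with $\delta$ added to the failure probability.

**Remark 1.** *Forming $\tilde{\mathbf X}$ takes $O(np\log p_1+np_1m)$ operations [19]. For $m\le n$ and fixed $\delta$, this is $O(np\log n+n^3m^2)$. The last step is an $m$-dimensional sampling problem whose cost depends on $\ell$. We make no claim about that cost for non-convex losses.*

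## 3 Theory

We first transfer Theorem 1 to Gaussian space.

**Corollary 1.** *Let $A\subset\mathbb R^p$ be a Borel set with $\gamma(A)\ge e^{-k}$, where $2k\le(1-\varepsilon)m$. With probability at least $1-\delta$,*
$$\sigma_m\{\theta:\mathbf G\theta\in A\}\ge\exp\big(-\Psi_m(k)-C\mathcal E(k)\big).$$

*Proof.* Let $M=\lceil(m/\delta)^3\rceil$. Write $\mathbf G=\mathbf G_M\mathbf U$, where $\mathbf G_M$ is a $p\times M$ Gaussian matrix and $\mathbf U$ is an independent, uniformly random $M\times m$ matrix with orthonormal columns.

By Lemma 3 of the Supplementary Material, the set $A'=\{x\in S^{M-1}:\mathbf G_Mx\in A\}$ has measure at least $e^{-k}/2$ with probability at least $1-\delta/2$. Since $e^{-\kappa}\ge(1-2\kappa/M)^{M/2}$, Theorem 1 applies to $A'$ and the range of $\mathbf U$, with parameters $\kappa=k+\log2$, $\varepsilon/2$ and $\delta/2$. $\square$

### 3.1 Risk Function

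The squared prediction error used in [1] is specific to regression. We use a risk that is defined for every model:
$$R=-\log Z-\inf L,\qquad R_G=-\log Z_G-\inf L .$$
Both infima are over all of $\mathbb R^p$.

**Lemma 2.** *We have $R=\mathbb E_\Pi[L-\inf L]+k\ge k$. Suppose that $L$ is a negative log-likelihood and that each $Y_i$ is predicted from the posterior given $Y_1,\dots,Y_{i-1}$. Then $R$ and $R_G$ are the log-loss regrets of the full and sketched predictors against the best $\beta$ in hindsight.*

*Proof.* Integrating $\log(d\Pi/d\gamma)=-L-\log Z$ against $\Pi$ gives the identity. The successive predictive densities multiply to $Z$ in the full model and to $Z_G$ in the sketched model. $\square$

### 3.2 Risk Inflation Bound

**Theorem 2.** *Let $L$ be any loss whose information gain satisfies $0<2k\le(1-\varepsilon)m$, and put $\Gamma=\Psi_m(k)-k+C\mathcal E(k)$. With probability at least $1-\delta$, we have $R_G\le R+\Gamma$, and hence*
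$$R_G\le\frac{-\log(1-2k/m)}{2k/m}\,R+C\mathcal E(k).\tag{2}$$
*Moreover, for every Borel set $B\subset\mathbb R^p$,*
$$\mathbb P(\tilde\beta\in B)\le e^{\Gamma}\,\Pi(B)+\delta.\tag{3}$$

*Proof.* Let $f=\log(d\Pi/d\gamma)$. Since $\mathbb E_\Pi f_-\le1/e$, we have $\mathbb E_\Pi f_+\le k+1$. Markov's inequality gives $\Pi(f<k+2)\ge1/(k+2)$. We also have $\Pi(f<-\log(2k+4))\le1/(2k+4)$.

The range between these two levels is covered by at most $2k+5$ unit intervals. So there is a real number $i\le k+2$ such that the set $A=\{i\le f<i+1\}$ has $\Pi(A)\ge(2k+5)^{-2}$. Consequently,
$$k_A:=-\log\gamma(A)\le i+C\log m\le k+C\log m .$$
Apply Corollary 1 to $A$, with $\varepsilon/2$ in place of $\varepsilon$. With probability at least $1-\delta$,
$$\frac{Z_G}{Z}=\int e^{f(\mathbf G\theta)}d\sigma_m\ge e^{i}\,\sigma_m\{\mathbf G\theta\in A\}\ge\exp\big(k_A-\Psi_m(k_A)-C\mathcal E(k)\big).$$
The function $\Psi_m(x)-x$ is increasing and $C$-Lipschitz on this range, so $Z_G/Z\ge e^{-\Gamma}$. This is the first claim, and (2) follows because $k\le R$.

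On this event, the conditional probability that $\tilde\beta\in B$ is at most
$$e^\Gamma\int e^{f(\mathbf G\theta)}\mathbf 1_B(\mathbf G\theta)\,d\sigma_m .$$
The integral has expectation $\Pi(B)$, which proves (3). $\square$

**Remark 2.** *Theorem 2 tells us how to choose $m$. The factor in (2) is about $1.39$ at $m=4k$ and $1.12$ at $m=10k$. For polynomially small $\delta$, the additive term is $o(k)$ once $k\gg\log^4m$. It is also of smaller order than $\Psi_m(k)-k$ once $k\gg\sqrt m\log^2m$.*

**Remark 3.** *Inequality (3) transfers other guarantees. Any event whose full posterior probability is much smaller than $e^{-\Gamma}$ remains unlikely after sketching. For squared loss, let $d=\mathrm{Tr}[\mathbf X\mathbf X^\top(\mathbf I+\mathbf X\mathbf X^\top)^{-1}]$. Gaussian concentration and (3) give*
$$\|\mathbf X(\tilde\beta-\hat\beta)\|\le\sqrt d+\sqrt{2\Gamma+2\log(1/\delta)}$$
*with probability at least $1-2\delta$. The first term is the root mean square spread of the full posterior.*

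**Comparison with random subspace training.** Theorem 2 and Corollary 1 do not require the loss to depend on $\mathbf X\beta$. The vector $\beta$ may hold all the weights of a network, scaled so that $\gamma$ is their initial law. Suppose a random initialization reaches a target loss with probability $e^{-k}$. Corollary 1 shows that a random subspace of dimension $(2+o(1))k$ contains weights that reach the target. It also gives the sharp lower bound on the fraction of the sketched parameters that do so. In contrast to [11], this concerns the sublevel set itself rather than its convex hull.

## 4 Worst-Case Examples

In place of experiments, we analyze two models on which the bounds are attained.

### 4.1 Ridge Regression

**Proposition 1.** *Let $0\le2\kappa\le(1-\varepsilon)m$. There is a ridge regression problem in which $k$ and $R$ both equal $\kappa+O(\log m)$, and $R_G\ge\Psi_m(\kappa)-C\mathcal E(\kappa)$ with probability at least $1-\delta$.*

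*Proof.* Take one observation, with $L(\beta)=\frac m2(\beta_1-\tau)^2$ and $\tau=\sqrt{2\kappa}$. Direct integration gives
$$R=\tfrac12\log(1+m)+\frac{m\kappa}{1+m},\qquad\mathbb E_\Pi L\le1 .$$
With Lemma 2, this proves the first claim.

Let $g$ be the first row of $\mathbf G$. With probability at least $1-\delta$, we have $\|g\|^2\le m':=m+C\sqrt{m\log(1/\delta)}$. By fact (F1) in the Supplementary Material, for $b\le\tau$,
$$\sigma_m\{\langle g,\theta\rangle\ge b\}\le e^{-\psi(b)},\qquad\psi(b)=-\tfrac{m-1}2\log(1-b_+^2/m').$$
The function $\psi$ is convex and $\psi'(\tau)\le C\sqrt m$. Hence
$$Z_G\le\int_0^\infty ms\,e^{-ms^2/2}\,e^{-\psi(\tau-s)}\,ds\le Ce^{-\psi(\tau)}.$$
Finally, $\psi(\tau)\ge\Psi_m(\kappa)-C\mathcal E(\kappa)$. $\square$

### 4.2 Other Sketches and Priors

One might hope to do better by retuning the penalty or changing the sketch. Caps rule this out.

**Proposition 2.** *Let $m\le p$ and $0\le2\kappa\le(1-\varepsilon)m$. Let $H$ be any random $m$-dimensional subspace, with any probability measure $\pi$ on its unit sphere. Let $v\sim\sigma_p$ be independent of $(H,\pi)$, and put $A_v=\{x\in S^{p-1}:\langle x,v\rangle\ge\sqrt{2\kappa/p}\}$. Then*
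$$\sigma_p(A_v)\ge cm^{-1/2}(1-2\kappa/p)^{p/2},$$
*while with probability at least $1-\delta$,*
$$\pi(A_v)\le(1-2\kappa/m)^{m/2}e^{C\mathcal E(\kappa)}.$$

*Proof.* The density of $\langle x,v\rangle$ at $s$ is at least $c\sqrt p\,(1-s^2)^{p/2}$. Integrating over an interval of length $c/\sqrt{pm}$ starting at $\sqrt{2\kappa/p}$ gives the first bound.

Let $v_H$ be the projection of $v$ onto $H$. With probability at least $1-\delta/2$,
$$\|v_H\|^2\le\frac mp\Big(1+C\sqrt{\log(1/\delta)/m}\Big).$$
Given $H$, $\pi$ and this length, the direction of $v_H$ is uniform in $H$. By (F1), the conditional mean of $\pi(A_v)$ is at most $\big(1-2\kappa/(p\|v_H\|^2)\big)_+^{(m-1)/2}$. Now apply Markov's inequality. $\square$

This corresponds to a correctly specified model. Draw $\beta\sim\gamma$ and observe a uniform point $v$ of the cap centered at $\beta/\|\beta\|$. The loss is constant on the cone over $A_v$ and infinite elsewhere. For $p\ge m^2$ we have $k=R=\kappa+O(\log m)$. Every prior on an obliviously chosen $m$-dimensional subspace has regret at least $\Psi_m(\kappa)-C\mathcal E(\kappa)$ with probability at least $1-\delta$.

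## 5 Conclusion

Feature sketching extends from ridge regression to every model with a ridge prior on one coefficient vector. The worst-case inflation of the regret is $\Psi_m(k)/k$, and ridge regression already attains it.

Two questions remain. We use the SRHT only ahead of a smaller Gaussian sketch, and we do not know for which losses a structured transform suffices on its own. We have also not treated several coefficient vectors that share one feature sketch.

---

# Supplementary Material

We collect some standard facts, prove two lemmas, and then prove Theorem 1.

## 1 Properties of Random Sections

**(F1)** For a unit vector $v$ and $0\le\rho\le1$, we have $\sigma_j\{|\langle x,v\rangle|\ge\rho\}\le(1-\rho^2)^{(j-1)/2}$.

**(F2)** For every $v$, we have $\int e^{\langle v,x\rangle}d\sigma_j\le e^{\|v\|^2/(2j)}$.

**(F3)** If $\Sigma\succeq0$ and $0\le\lambda\|\Sigma\|\le j/4$, then $\int e^{\lambda x^\top\Sigma x}d\sigma_j\le e^{2\lambda\mathrm{Tr}\Sigma/j}$. This follows by comparing $x$ with $N(0,\mathbf I/j)$ through Jensen's inequality.

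**(F4)** (Hypercontractivity [20].) If $g,g'$ are standard Gaussian vectors with correlation $\rho$, then $\mathbb P(g\in A,g'\in A)\le\gamma(A)^{2/(1+|\rho|)}$. If $P$ belongs to the $d$-th Wiener chaos and $q\ge2$, then $\|P\|_q\le q^{d/2}\|P\|_2$.

**(F5)** Let $h_d$ be the orthonormal Hermite polynomials. For unit vectors $v,v'$ and $P$ in the $d$-th chaos,
$$\mathbb E\,h_d(\langle g,v\rangle)h_d(\langle g,v'\rangle)=\langle v,v'\rangle^d,\qquad\mathbb E[P\mid\langle g,v\rangle=z]=h_d(z)\,\mathbb E[P\,h_d(\langle g,v\rangle)].$$
The three-term recurrence gives $|h_d(z)|\le(1+|z|)^d$. Cramér's inequality gives $|h_d(z)|\le2e^{z^2/4}$.

The first lemma reduces the ambient dimension to a polynomial in $m/\delta$.

**Lemma 3.** *Let $M\ge k^2$.*

*(a) If $\gamma(A)\ge e^{-k}$ and $\mathbf G_M$ is a $p\times M$ Gaussian matrix, then $\sigma_M\{x:\mathbf G_Mx\in A\}\ge\gamma(A)/2$, except with probability at most $Ck/\sqrt M$.*

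*(b) If $\sigma_p(A)\ge e^{-k}$ and $H$ is a uniform subspace of dimension $M\le p$, then $\sigma_H(A)\ge\sigma_p(A)/2$, except with probability at most $Ck/\sqrt M$.*

*Proof.* The random variable in (a) has mean $\gamma(A)$. Let $\rho$ be the inner product of two independent uniform points of $S^{M-1}$. By (F4), Cauchy–Schwarz and (F2), the variance divided by $\gamma(A)^2$ is at most
$$\mathbb Ee^{2k|\rho|}-1\le2k\,(\mathbb E\rho^2)^{1/2}(\mathbb Ee^{4k|\rho|})^{1/2}\le Ck/\sqrt M .$$
Chebyshev's inequality proves (a).

For (b), take the cone over $A$, and let $H$ be the range of $\mathbf G_M$. Then $\sigma_H(A)$ is the conditional expectation, given $H$, of the variable in (a). It has the same mean and no larger variance. $\square$

The second lemma removes one dimension from a concentrated measure. Put
$$\phi(y)=\tfrac12(e^y-1-y).$$

**Lemma 4.** *Fix $\Lambda\ge1$. In this lemma, constants depend only on $\Lambda$. Let $j\ge C$, let $u\ge\log j$ be an integer, and suppose that $Cu^6\le t\le K\le\Lambda j$. Let $Q$ be a probability measure on $S^{j-1}$ with density $w\le e^K$. Suppose that, for some $x_0\in\mathbb R^j$,*
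$$\mathbb E_Q\,e^{\langle v,x-x_0\rangle}\le e^{\|v\|^2/(2t)}\quad\text{for all }v.\tag{4}$$
*Let $g\sim N(0,\mathbf I_j)$ and $W=\int w\,d\sigma_{g^\perp}$. There is an event $\mathcal G$ of probability at least $1-4e^{-u}$ such that, for $0<\alpha\le c$,*
$$\mathbb E[W^{-\alpha};\mathcal G]\le\exp\Big(\alpha\Big[\phi\Big(\frac{2K}j\Big)+\frac{Cu^3K}{tj}+\frac{C\alpha K^2}{j^2}\Big]\Big).\tag{5}$$

*Proof.* We split $W$ into an explicit factor, which depends on the direction of $x_0$, and factors that are close to one.

**Step 1: truncation.** Choose a unit vector $v_0$ such that $x_0$ is a multiple of $v_0$. Write $x=sv_0+r\hat x$, where $r=\sqrt{1-s^2}$ and $\hat x$ is a unit vector orthogonal to $v_0$. Put
$$y=-\log r^2,\qquad y_0=\frac{2(K+\log j)}{j-1}.$$
By (F1), $Q(y>y_0)\le1/j$. Let $Q'$ be $Q$ conditioned on $y\le y_0$, and define $W'$ from $Q'$ as $W$ was defined from $Q$. Then $W\ge(1-1/j)W'$. Under $Q'$,
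$$r\ge c,\qquad s^2/r^2=e^y-1\le CK/j.\tag{6}$$

**Step 2: factorization.** Draw $x\sim Q'$ independently of $g$, and let $g^*=g-\langle g,x\rangle x$. The uniform law on pairs of orthogonal unit vectors is symmetric, so the direction of $g^*$ has density $W'$ with respect to $\sigma_j$. Its length is an independent $\chi_{j-1}$ variable. Therefore $g^*$ has density $W'N$ with respect to the law of $g$, where
$$N=\|g\|^{-1}/\,\mathbb E\|g\|^{-1}.$$

Now write a vector as $av_0+\tilde g$ with $\tilde g\perp v_0$. Given $x$, the coordinate $a$ of $g^*$ has law $N(0,r^2)$. Its density with respect to $N(0,1)$ is
$$\omega_x(a)=r^{-1}\exp\big(-a^2s^2/(2r^2)\big).$$
Given $x$ and $a$, we have $\langle\tilde g,\hat x\rangle=z:=-as/r$, and the rest of $\tilde g$ is standard Gaussian. It follows that
$$W'N=D(a)\,V(\tilde g),\qquad D(a)=\mathbb E_{Q'}\,\omega_x(a).\tag{7}$$
Here $V$ is the conditional density of $\tilde g$ given $a$, relative to the standard Gaussian law. It has mean one, and it is bounded when $a\ne0$.

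Let $Q_a$ be $Q'$ reweighted by $\omega_x(a)/D(a)$. By (F5), the component of $V$ in the $d$-th chaos satisfies
$$V_d=\mathbb E_{Q_a}\big[h_d(z)\,h_d(\langle\tilde g,\hat x\rangle)\big],\qquad\|V_d\|_2^2=\mathbb E\big[h_d(z)h_d(z')\rho^d\big].\tag{8}$$
In the last expression, $x$ and $x'$ are independent draws from $Q_a$, and $\rho=\langle\hat x,\hat x'\rangle$.

**Step 3: the overlap $\rho$.** Fix $|a|\le\sqrt{2u}$. By (6), we have $Q_a\le e^{Cu}Q$ and $z^2\le CuK/j\le Cu$. For a unit vector $v\perp v_0$, assumption (4) gives
$$Q_a\big(|\langle v,\hat x\rangle|\ge\lambda\big)\le e^{Cu-ct\lambda^2}.\tag{9}$$
Hence $\Sigma=\mathbb E_{Q_a}\hat x\hat x^\top$ has trace one and norm at most $Cu/t$.

The law of $\hat x$ has density at most $e^{K+Cu}\le e^{2K}$ with respect to $\sigma_{j-1}$. Apply Jensen's inequality and (F3) with $\lambda=(j-1)/(4\|\Sigma\|)$. Since $K\ge t$, this gives
$$\mathbb E\rho^2=\mathbb E_{Q_a}\,\hat x^\top\Sigma\hat x\le\frac{2K}\lambda+\frac2{j-1}\le C\nu,\qquad\nu:=\frac{uK}{tj}.\tag{10}$$
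Note that $e^{-u}\le\nu\le\Lambda u/t$.

The density bound and (F1) also give $\mathbb P(1-\rho^2\le\lambda)\le(C\lambda)^{(j-2)/2}$ for $0<\lambda\le1$. Therefore
$$\mathbb E(1-|\rho|)^{-2}\le C.\tag{11}$$

**Step 4: $V$ is close to one.** In degree one,
$$\|V_1\|_2^2=\|\mathbb E_{Q_a}z\hat x\|^2\le(\sup z^2)\,\|\Sigma\|\le Cu\nu .$$
Choose $C_*\ge1$ such that $(1+|z|)^2\le C_*u$, and put $\rho_0=1/(4C_*u^2)$. For $d\ge2$, split (8) according to whether $|\rho|\le\rho_0$. Use the polynomial bound of (F5) on the first part and Cramér's inequality on the second. With (10), we obtain
$$\|V_d\|_2^2\le Cu^2\nu\,(4u)^{-(d-2)}+\tau_d,\qquad\tau_d=e^{Cu}\,\mathbb E\big[|\rho|^d;|\rho|>\rho_0\big].$$
Sum the geometric series and use Cauchy–Schwarz, (9) and (11). Since $t\ge Cu^6$,
$$\sum_{d\ge2}\tau_d\le e^{Cu-ct/u^4}\le e^{-4u^2}.$$
In particular,
$$\mathrm{Var}(V\mid a)\le Cu^2\nu.\tag{12}$$

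For the low degrees, (F4) gives
$$\Big\|\sum_{d=1}^uV_d\Big\|_u\le\sum_{d=1}^uu^{d/2}\|V_d\|_2\le Cu^2\sqrt\nu+e^{-u^2}\le\frac1{4e}.$$
For the high degrees,
$$\sum_{d>u}\|V_d\|_2^2\le(4u)^{-(u-1)}+e^{-4u^2}\le\frac{e^{-u}}{16}.$$
By Markov's inequality, each of the two parts exceeds $1/4$ in absolute value with probability at most $e^{-u}$. So the event
$$\mathcal G=\{|a|\le\sqrt{2u},\ V\ge1/2\}$$
has probability at least $1-4e^{-u}$.

**Step 5: the negative moment.** Let $\vartheta=2\alpha\le1$. Since $\mathbb EN^{\vartheta}\le1$, equation (7) and Cauchy–Schwarz give
$$\mathbb E[W^{-\alpha};\mathcal G]\le(1-1/j)^{-\alpha}\;\mathbb E\big[D^{-\vartheta}V^{-\vartheta};\mathcal G\big]^{1/2}.$$
For all $v\ge0$, Taylor's theorem gives
$$v^{-\vartheta}\,\mathbf 1\{v\ge1/2\}\le1-\vartheta(v-1)+8\vartheta(v-1)^2.$$
By (12), it follows that $\mathbb E[V^{-\vartheta};V\ge1/2\mid a]\le e^{C\vartheta u^2\nu}$ whenever $|a|\le\sqrt{2u}$.

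Next, Jensen's inequality gives
$$-\log D(a)\le\mathbb E_{Q'}\Big[-\frac y2+\frac{a^2}2(e^y-1)\Big]\le\phi(y_0)+\mu\,(a^2-1),$$
where $\mu=\frac12\mathbb E_{Q'}(e^y-1)\le CK/j$. For $\vartheta\mu\le1/4$ we have $\mathbb Ee^{\vartheta\mu(a^2-1)}\le e^{2\vartheta^2\mu^2}$.

Finally, $\phi(y_0)\le\phi(2K/j)+Cu/j$ and $u/j\le\nu$. Combining these bounds gives (5). $\square$

An arbitrary set does not satisfy (4). The potential in the next proof supplies a measure that does.

*Proof of Theorem 1.* Put
$$u=\lceil10\log(m/\delta)\rceil,\qquad t=u^2\sqrt m,\qquad M=\lceil(m/\delta)^3\rceil,\qquad J=\min(p,M).$$
The standing assumption on $m$ ensures that $Cu^6\le t\le m/2$.

Let $H_J$ be a uniform $J$-dimensional subspace. Obtain $H_{j-1}$ from $H_j$ as the orthogonal complement of a standard Gaussian vector in $H_j$. Then $H_m$ is uniform. Write $k_j=-\log\sigma_{H_j}(A)$. Since $\Psi_p(\kappa)\le Cm$, Lemma 3(b) shows that, with probability at least $1-\delta/3$,
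$$k_J\le\Psi_J(\kappa)+\log2.\tag{13}$$
When $J=p$, this holds by hypothesis. Condition on a subspace $H_J$ satisfying (13).

**The potential.** Define $\Phi_j$ by
$$e^{-\Phi_j}=\max_{\xi\in H_j}\int_A\exp\Big(\langle\xi,x\rangle-\frac{\|\xi\|^2}{2t}\Big)d\sigma_{H_j}(x).$$
Taking $\xi=0$ gives $\Phi_j\le k_j$. Hölder's inequality and (F2) give
$$\int_Ae^{\langle\xi,x\rangle}d\sigma_{H_j}\le\sigma_{H_j}(A)^{1-t/j}\,e^{\|\xi\|^2/(2t)}.$$
Hence
$$(1-t/j)\,k_j\le\Phi_j\le k_j.\tag{14}$$

When $\Phi_j$ is finite, choose a maximizer $\xi$ measurably. Let $Q_j$ be the probability measure with density
$$w_j(x)=\mathbf 1_A(x)\exp\Big(\Phi_j+\langle\xi,x\rangle-\frac{\|\xi\|^2}{2t}\Big)\le e^{\Phi_j+t/2}.$$
Comparing $\xi$ with $\xi+v$ shows that $Q_j$ satisfies (4) with $x_0=\xi/t$. Using the projection of $\xi$ onto $H_{j-1}$ as a candidate at the next step gives
$$\Phi_{j-1}\le\Phi_j-\log W_j,\qquad W_j=\int w_j\,d\sigma_{H_{j-1}}.\tag{15}$$

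**The barrier.** Let $\Delta=C_1(u^2\kappa/\sqrt m+u^4)$, where $C_1$ is chosen below. If the constant in the standing assumption is large enough in terms of $C_1$ and $\varepsilon$, then $2(\kappa+\Delta)\le(1-\varepsilon/2)m$. The constants in the following estimates then do not depend on $C_1$. Put
$$b_j=\Psi_j(\kappa+\Delta),\qquad S=\kappa+\Delta+t,\qquad\alpha=\sqrt m/S\le u^{-2}.$$
Differentiation in the dimension gives the identity
$$-\partial_j\Psi_j=\phi(2\Psi_j/j).$$
Its right side decreases in $j$, so
$$\phi(2b_j/j)\le b_{j-1}-b_j.\tag{16}$$

Suppose that $m<j\le J$ and $\Phi_j\le b_j$. Apply Lemma 4 to $Q_j$ with $K=b_j+t$, which satisfies $K\le CS$ and $K\le Cj$. Call the resulting event $\mathcal G_j$. We have $\phi(2K/j)\le\phi(2b_j/j)+CSt/j^2$. So (5), (15) and (16) give
$$\mathbb E\big[e^{\alpha(\Phi_{j-1}-b_{j-1})};\mathcal G_j\mid H_j\big]\le e^{\alpha(\Phi_j-b_j+\eta_j)},\tag{17}$$
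where
$$\eta_j=C\Big(\frac{St}{j^2}+\frac{u^3S}{tj}+\frac{\alpha S^2}{j^2}\Big).$$

Since $\log J\le u$, there is a constant $C_2=C_2(\varepsilon)$ such that
$$\log2+\frac u\alpha+\sum_{j=m+1}^J\eta_j\le\frac{C_2u^2S}{\sqrt m}=C_2\Big(\frac{u^2\kappa}{\sqrt m}+u^4\Big)+\frac{C_2u^2}{\sqrt m}\,\Delta.\tag{18}$$
Take $C_1=2C_2$. The standing assumption gives $C_2u^2/\sqrt m\le1/2$, so the right side of (18) is at most $\Delta$.

**The barrier is rarely crossed.** As $j$ decreases from $J$ to $m$, consider
$$T_j=\exp\Big(\alpha\Big(\Phi_j-b_j-\sum_{i=j+1}^J\eta_i\Big)\Big).$$
Set this process to zero as soon as one of the events $\mathcal G_i$ fails. Otherwise, freeze it at the first $j$ with $\Phi_j>b_j$. By (17), the result is a nonnegative supermartingale.

Since $b_J\ge\Psi_J(\kappa)+\Delta$, inequality (13) gives $T_J\le e^{\alpha(\log2-\Delta)}$. If the process is frozen, its value is at least $e^{-\alpha\sum_i\eta_i}$. By Markov's inequality and (18), this has probability at most $e^{-u}\le\delta/3$. The probability that some $\mathcal G_i$ fails is at most $4Me^{-u}\le\delta/3$.

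Thus $\Phi_m\le b_m$ with overall probability at least $1-\delta$. On this event, (14) gives
$$k_m\le(1+2t/m)\,\Psi_m(\kappa+\Delta)\le\Psi_m(\kappa)+C\mathcal E(\kappa),$$
which is (1). $\square$
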